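\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal N}
\newcommand{\bE}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}

\begin{document}

\title{Lipschitz-Free Mirror Descent and the Oracle Complexity of General Convex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number of subgradients needed to minimize an arbitrary continuous convex function over a convex body $Q$, to relative accuracy $\eps$, is described by one geometric quantity. Map $Q$ affinely into a simplex, divide the volume of the image by that of the simplex scaled by $\eps$, and take the largest logarithm of this ratio. Up to constants and a factor $\ln\ln(1/\eps)$, this is a lower bound for every body and every randomized method. A new mirror descent method attains it after $\eps$ is divided by a martingale constant of $Q$. That constant is at most logarithmic for many standard sets and cannot be omitted in general. With a $\nu$-self-concordant barrier, the same method needs $O(\nu/\eps^2)$ subgradients, which is shown to be optimal for density matrices.

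\medskip\noindent
\textbf{Keywords:} Mirror descent; Non-Lipschitz convex optimization; Oracle complexity; Optimal convergence rate
\end{abstract}

\section{Introduction}

The mirror descent method \cite{NY,BT} minimizes non-smooth convex functions at a rate that depends only weakly on the dimension. Its usual analysis needs bounded subgradients, which rules out functions as simple as $-\sqrt x$ or the negative entropy.

Xia et al.\ \cite{XZZ} designed step sizes for the projected subgradient method that require no Lipschitz assumption, and Yuan and Alkousa \cite{YA} carried them over to mirror descent. The resulting estimate is $O(N^{-1/2})$ times the largest norm of a subgradient met in $N$ iterations, and this norm is not controlled. Other approaches replace the Lipschitz constant by an inscribed ball \cite{NY,Ren}, a growth bound \cite{Gri} or a reference function \cite{Lu}. Given a $\nu$-self-concordant barrier, Nesterov's method \cite{NesB} reaches relative accuracy $\eps$ in $\nu/\eps^2$ iterations, up to a logarithmic factor.

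These works leave open what the best rate is on a given set $Q$ when only convexity and continuity are assumed. Let $\cN(Q,\eps)$ be the number of oracle calls needed to reach the error $\eps(\max_Qf-\min_Qf)$. In dimension $n$ it is $O(n\ln(1/\eps))$. Nemirovsky and Yudin \cite{NY} showed that this is sharp for the cube, and for every body once $\eps$ is below a negative power of $n$, while $O(\eps^{-2})$ calls suffice for the Euclidean ball. For Lipschitz functions the role of the set is better understood, through martingale and shattering parameters \cite{SST,BGMM} and through sharp results for particular sets \cite{BGP,Log,OG}. That theory does not answer our question. The Euclidean ball and its non-negative part both have Lipschitz complexity $O(\eps^{-2})$, but we shall see that for the second set $\cN(Q,\eps)$ has order $n\ln(1/\eps)$.

In this paper we show that the complexity is governed by how well $Q$ can fill a simplex. Let $\Delta_k=\{y\in\R^k_+:\sum_iy_i\le1\}$ and
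$$
\Lambda(Q,\eps)=\sup\left\{\ln\frac{\vol(AQ)}{\vol(\eps\Delta_k)}:\ 0\le k\le n,\ A\text{ affine},\ AQ\subset\Delta_k\right\}.
$$
We prove that, with an absolute constant $C$, every convex body and every $0<\eps\le1/e$ satisfy
\begin{equation}\label{main}
\frac{\Lambda(Q,C\eps)}{C\,(1+\ln\ln(1/\eps))}\ \le\ \cN(Q,\eps)\ \le\ C\,\Lambda\!\left(Q,\frac{\eps}{C\beta(Q)}\right).
\end{equation}
The martingale constant $\beta(Q)$ is bounded for $\ell_p$-balls with fixed $1<p<\infty$ and for their non-negative parts. It is at most logarithmic in the number of vertices of a polytope, and in the order of the matrices for Schatten balls and density matrices. The double logarithm disappears for polynomial rates. The upper bound comes from a mirror descent method with a new step size rule, which also removes the logarithm from the estimate in \cite{NesB}.

Several ingredients have earlier sources. Pathwise versions of martingale inequalities are studied in \cite{BN}, and the UMD property was used for adaptive online learning in \cite{FRS}. Discarding slack cuts follows \cite{AV}, and our averaging weights form an accuracy certificate in the sense of \cite{NOR}. The hard functions adapt the nested cubes of \cite{NY,BGP,OG} to coordinates that are bounded on one side only. Lemma \ref{cubes} is a Sauer--Shelah type argument for volumes, in the spirit of \cite{Ver}.

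\section{Fundamentals for the Lipschitz-free problem}

Let $\bE$ be a real vector space of dimension $n\ge1$, and let $Q\subset\bE$ be a compact convex set with non-empty interior. Sets of lower dimension are considered in their affine hull. For a continuous convex function $f:Q\to\R$ we study
\begin{equation}\label{problem}
\min_{x\in Q}f(x).
\end{equation}
We write $x^*$ for a solution and put $\Var f=\max_Qf-\min_Qf$. At $x\in Q$ the oracle returns $f(x)$ and, if there is one, a subgradient $\nabla f(x)$.

The \emph{complexity} $\cN(Q,\eps)$ is the least $N$ for which some randomized method makes $N$ calls and outputs $\widehat x\in Q$ with $\Ex f(\widehat x)-f(x^*)\le\eps\Var f$, for every $f$ and every selection of subgradients. Our upper bounds are attained by deterministic methods that ignore function values.

A \emph{simplex map of order $k$} is an affine map $A:\bE\to\R^k$ with $AQ\subset\Delta_k$. Let $v_k$ be the supremum of $\vol(AQ)$ over such maps, with $v_0=1$. Since $\vol\Delta_k=1/k!$,
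$$
\Lambda(Q,\eps)=\max_{0\le k\le n}\ln\frac{k!\,v_k}{\eps^k}.
$$
This quantity is non-increasing in $\eps$. For $\eps\le1$ it lies between $\ln(1/\eps)$ and $n\ln(1/\eps)$.

Let $\|\cdot\|_Q$ be the norm with unit ball $Q-Q$, and let $\xi_1,\xi_2,\ldots$ be independent and uniform on $[-1,1]$. Define
$$
R(x^1,\ldots,x^{N+1})=\Ex_\xi\Big\|\sum_{j=1}^N\xi_j(x^{j+1}-x^j)\Big\|_Q,
\qquad
\beta(Q)=\sup\Ex\,R(X^1,\ldots,X^{N+1}),
$$
where the supremum is over all $N$ and all martingales with values in $Q$. One step from the midpoint of a chord of norm one to its ends shows that $\beta(Q)\ge1/4$.

For $1<p<\infty$, the UMD$_p$ constant of a normed space is the least $K$ such that multiplying the differences of any martingale by numbers in $[-1,1]$ increases the $L_p$-norm of their sum at most $K$ times. As $\|X^{N+1}-X^1\|_Q\le1$, the number $\beta(Q)$ is at most the UMD$_p$ constant of $\|\cdot\|_Q$. These constants pass to subspaces and quotients, and they are $O(\max\{p,p/(p-1)\})$ for $\ell_p$ and for the Schatten class $S_p$ \cite{HNVW,Ran}. The spaces $\ell_1^m$ and $S_1$ of order $m$ are within a factor $e$ of $\ell_p^m$ and $S_p$ for $p/(p-1)=2+\ln m$, and the dual statements hold for $p=\infty$. For a polytope with $m$ vertices, $\|\cdot\|_Q$ is a quotient norm of $\ell_1^{m^2}$. This gives the bounds on $\beta(Q)$ quoted above. John's theorem gives $\beta(Q)\le\sqrt n$ for every $Q$.

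We need the following classical facts.

\begin{lemma}[Volume inequalities \cite{Ball,Vaa,RS}]\label{vol}
An affine section of $[-1,1]^m$ of codimension $k$ has volume at most $2^{m-k/2}$. If it contains the origin, its volume is at least $2^{m-k}$. Every compact convex $K\subset\R^k$ satisfies $\vol(K-K)\le4^k\vol K$.
\end{lemma}

For a differentiable convex $\psi$ we write $V_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$.

\begin{lemma}[Barrier inequalities \cite{NesL}]\label{barrier}
Let $\Phi$ be a $\nu$-self-concordant barrier for $Q$ with minimizer $c$, and put $\|h\|_y^2=\langle\nabla^2\Phi(y)h,h\rangle$. Let $y,y'$ be interior points and $x\in Q$. Then $y+h\in Q$ whenever $\|h\|_y\le1$, and
$$
V_\Phi(y',y)\ge\|y'-y\|_y-\ln(1+\|y'-y\|_y),\qquad
\Phi\big(\tfrac{x+c}2\big)\le\Phi(c)+\nu\ln2 .
$$
\end{lemma}

\section{Mirror descent method for general convex problem}

\subsection{Dependence on the subgradient norms in \cite{YA}}

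The step sizes in \cite{YA} are $\gamma_k=\sqrt{2\sigma R_0}/(G_kk^{a/2})$. Here $a\in[0,1]$, the prox-function $\psi$ is $\sigma$-strongly convex, $R_0$ bounds $V_\psi(x^*,\cdot)$, and $G_k=\max_{j\le k}\|\nabla f(x^j)\|_*j^{(1-a)/2}$. One steep subgradient therefore slows down all later steps.

\begin{example}
Take $Q=[0,1]$, $\psi(x)=x^2/2$, $R_0=1/2$ and $N\ge2$. Let $f(x)=\max\{x,1-4Nx\}$, so that $0\le f\le1$ and $f(x^*)\le1/9$. From $x^1=0$ the method moves to $x^2=1$. Afterwards $\gamma_k\le1/(4N)$, so $x^2,\ldots,x^N\ge3/4$. The mean of the iterates is at least $3/8$, and its error exceeds $1/4$. Thus the method has no rate that is uniform over functions of variation at most one.
\end{example}

\subsection{Mirror descent method with revised weights}

We allow the mirror map to depend on the earlier iterates.

\begin{definition}
A \emph{prox-rule} for $N$ iterations, with \emph{reserve} $\rho:Q^{N+1}\to[0,\infty)$, is a family of continuous maps $\theta_k:Q^k\to\bE^*$, $1\le k\le N+1$, such that for all $x^1,\ldots,x^{N+2}\in Q$,
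\begin{equation}\label{rule}
\sum_{k=1}^{N+1}\langle\theta_k(x^1,\ldots,x^k),x^{k+1}-x^k\rangle\le1-\rho(x^1,\ldots,x^{N+1}).
\end{equation}
\end{definition}

\begin{lemma}\label{rules}
\emph{(a)} Let $\psi$ be convex and continuously differentiable on $Q$, with $\Var\psi\le1$. Then $\theta_k=\nabla\psi(x^k)$ is a prox-rule with reserve $\sum_{k=1}^NV_\psi(x^{k+1},x^k)$.

\emph{(b)} For every $N$ there is a prox-rule with reserve $R/(2\beta(Q))$.
\end{lemma}

\begin{proof}
(a) The left side of \eqref{rule} equals $\psi(x^{N+2})-\psi(x^1)-\sum_{k=1}^{N+1}V_\psi(x^{k+1},x^k)$.

(b) Put $\rho=R/(2\beta(Q))$. As the continuous maps $\theta_k$ vary, the left sides of \eqref{rule} form a subspace $H$ of $C(Q^{N+2})$. Suppose that $H$ misses the open convex set $O=\{\phi:\phi<1-\rho\}$. By the Hahn--Banach theorem, some signed measure $\mu$ vanishes on $H$ and is negative on $O$. Subtracting a non-negative function preserves $O$, so $\mu$ is positive, and we normalize it to a probability measure. Then $\int\rho\,d\mu\ge1$. Since $\mu$ vanishes on $H$, the coordinates form a martingale under $\mu$. Hence $\int\rho\,d\mu\le1/2$, a contradiction.
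\end{proof}

Given iterates $x^j$ and step sizes $\gamma_j>0$, put $r_j(x)=\gamma_j\langle\nabla f(x^j),x^j-x\rangle$. For $j<k$ define
$$
w_{jk}=\begin{cases}2-r_j(x^k),&\text{if }r_j(x^i)<2\text{ for all }j<i\le k,\\0,&\text{otherwise.}\end{cases}
$$
The iterate $x^k$ is required to satisfy
\begin{equation}\label{VI}
\Big\langle\frac N4\,\theta_k(x^1,\ldots,x^k)+\sum_{j<k}w_{jk}\gamma_j\nabla f(x^j),\ x-x^k\Big\rangle\ge0\qquad\forall x\in Q.
\end{equation}
With all weights equal to one and the rule of Lemma \ref{rules}(a), this would be mirror descent in its dual averaging form. Here a subgradient gains weight as the iterates return towards its cut, and it is discarded once they have moved far enough away.

\begin{algorithm}[ht]
\caption{Mirror Descent Method with Revised Weights.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Number of iterations $N$, prox-rule $\{\theta_k\}$.
\STATE Find $x^1\in Q$ satisfying \eqref{VI} with $k=1$.
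\FOR{$k=1,\ldots,N$}
\STATE Obtain $\nabla f(x^k)$. If $x^k$ minimizes $\langle\nabla f(x^k),\cdot\rangle$ on $Q$, return $\widehat x=x^k$.
\STATE Find $\gamma_k>0$ and $x^{k+1}\in Q$ such that $\gamma_k\langle\nabla f(x^k),x^k-x^{k+1}\rangle=1$ and \eqref{VI} holds for the index $k+1$.
\ENDFOR
\STATE Return $\widehat x=\sum_{j=1}^N\omega_jx^j\big/\sum_{j=1}^N\omega_j$, where $\omega_j=w_{j,N+1}\gamma_j$.
\end{algorithmic}
\end{algorithm}

Until Corollary \ref{upper} we assume that $f$ has a subgradient at every point of $Q$.

\begin{lemma}
All steps of Algorithm \ref{alg} can be carried out.
\end{lemma}

\begin{proof}
Identify $\bE$ and $\bE^*$ with $\R^n$. In step 4, let $h(x)=-\ln\langle\nabla f(x^k),x^k-x\rangle$ at the points of $Q$ where this is defined, and $h=+\infty$ elsewhere. By step 3, $h$ is a proper closed convex function. The map
$$
B(z)=\frac N4\theta_{k+1}(x^1,\ldots,x^k,z)+\sum_{j<k:\,w_{jk}>0}(2-r_j(z))_+\gamma_j\nabla f(x^j)
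$$
is continuous. By Brouwer's theorem, the map $z\mapsto\operatorname{prox}_h(z-B(z))$ has a fixed point $x^{k+1}\in Q$, at which $h$ is finite. Put $\gamma_k=1/\langle\nabla f(x^k),x^k-x^{k+1}\rangle$. The optimality condition of the proximal problem reads
$$
\langle B(x^{k+1})+\gamma_k\nabla f(x^k),x-x^{k+1}\rangle\ge0\qquad\forall x\in Q.
$$
This is \eqref{VI}, because $w_{k,k+1}=1$. Step 1 is treated in the same way, with the indicator function of $Q$ as $h$. The output is defined since $\omega_N=\gamma_N>0$.
\end{proof}

For the rule of Lemma \ref{rules}(a), step 4 is the convex problem
$$
\min_{x\in Q}\Big\{\frac N4\psi(x)+\frac12\sum_{j<k:\,w_{jk}>0}(2-r_j(x))_+^2-\ln\langle\nabla f(x^k),x^k-x\rangle\Big\}.
$$

The next lemma says that an inaccurate run produces many non-negative affine functions with a bounded sum, that is, a simplex map.

\begin{lemma}\label{key}
Let $0<\eps\le1$, and suppose that $f(\widehat x)-f(x^*)>\eps\Var f$ for the output of Algorithm \ref{alg}. Then $\rho(x^1,\ldots,x^{N+1})\le7$. Moreover, there are a set $J\subset\{1,\ldots,N\}$ with $|J|\ge N/16$ and affine functions $a_j\ge0$ on $Q$, $j\in J$, such that
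\begin{gather}
a_j(x^{j+1})-a_j(x^j)=1,\qquad\sum_{k=j+1}^N\big(a_j(x^{k+1})-a_j(x^k)\big)^2\le4,\label{incr}\\
\max_{x\in Q}\sum_{j\in J}a_j(x)\le\frac{56N}\eps,\qquad\sum_{j\in J}a_j(x^j)\le\frac{28N}\eps.\label{budget}
\end{gather}
\end{lemma}

\begin{proof}
A point returned in step 3 is optimal, so all $N$ iterations were made. Fix $z\in Q$ and put $x^{N+2}=z$. Take $x=x^{k+1}$ in \eqref{VI}, sum over $k\le N+1$ and apply \eqref{rule}. This gives
\begin{equation}\label{sumT}
\sum_{j=1}^NT_j\le\frac N4(1-\rho),\qquad T_j=\sum_{k=j+1}^{N+1}w_{jk}\big(r_j(x^{k+1})-r_j(x^k)\big).
\end{equation}
Write $w_j=w_{j,N+1}$, $I=\{j:w_j>0\}$ and $S_j=\sum_{k=j+1}^N(r_j(x^{k+1})-r_j(x^k))^2$. For fixed $j$ put $b_k=2-r_j(x^k)$, so that $b_{j+1}=1$. As long as $w_{jk}>0$, the $k$-th term of $T_j$ is
$$
b_k(b_k-b_{k+1})=\tfrac12\big(b_k^2-b_{k+1}^2+(b_k-b_{k+1})^2\big).
$$
If $j\notin I$, there is a first index $\tau\in(j,N+1]$ with $b_\tau\le0$. Replacing $b_\tau$ by zero does not increase the sum, so $T_j\ge1/2$. If $j\in I$, then
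$$
T_j=\tfrac12(1-w_j^2+S_j)+w_j\big(r_j(z)-2+w_j\big)=\tfrac12+w_jr_j(z)-\kappa_j,
$$
where $\kappa_j=2w_j-w_j^2/2-S_j/2\le2$. Substituting into \eqref{sumT}, we get
\begin{equation}\label{master}
\sum_{j\in I}w_jr_j(z)+\frac N4\rho\le\sum_{j\in I}\kappa_j-\frac N4\le\frac{7N}4\qquad\forall z\in Q.
\end{equation}

Take $z=x^*$. Since $r_j(x^*)\ge\gamma_j(f(x^j)-f(x^*))\ge0$, we obtain $\rho\le7$ and $\sum_{j\in I}\kappa_j\ge N/4$. The set $J=\{j\in I:\kappa_j\ge1/8\}$ therefore satisfies $N/4\le2|J|+N/8$, so $|J|\ge N/16$. For $j\in J$ we have $w_j\ge1/16$ and $S_j\le4$.

Let $\Omega=\sum_j\omega_j$. By Jensen's inequality and \eqref{master}, $\Omega(f(\widehat x)-f(x^*))\le7N/4$. Hence $\Omega\Var f\le7N/(4\eps)$. Define
$$
a_j=r_j+\gamma_j\Var f .
$$
The subgradient inequality gives $\langle\nabla f(x^j),x-x^j\rangle\le\Var f$ on $Q$, so $a_j\ge0$ there. Relations \eqref{incr} follow from step 4 and $S_j\le4$. By \eqref{master},
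$$
\sum_{j\in I}w_ja_j(z)\le\frac{7N}4+\Omega\Var f\le\frac{7N}{2\eps},\qquad
\sum_{j\in I}w_ja_j(x^j)=\Omega\Var f\le\frac{7N}{4\eps}.
$$
Keeping only $j\in J$ and using $w_j\ge1/16$ yields \eqref{budget}.
\end{proof}

\begin{theorem}\label{thmU}
Let $0<\eps\le1$ and $\beta=\beta(Q)$. Run Algorithm \ref{alg} for problem \eqref{problem} with the rule of Lemma \ref{rules}\emph{(b)} and
$$
N>600\,\Lambda\Big(Q,\frac\eps{5\cdot10^7\beta}\Big).
$$
Then $f(\widehat x)-f(x^*)\le\eps\Var f$.
\end{theorem}

\begin{proof}
Suppose not, and take $J$ and $a_j$ from Lemma \ref{key}. Let $m=|J|$, and let $M$ be the matrix with entries $a_i(x^{j+1})-a_i(x^j)$, $i,j\in J$. Number its rows and columns by $1,\ldots,m$ in increasing order, and call the columns $\mu_1,\ldots,\mu_m$. Put $H_j=\mathrm{Id}+\sum_{l>j}\mu_l\mu_l^\top$. By the Cauchy--Schwarz inequality and \eqref{incr},
$$
\frac{\det H_{j-1}}{\det H_j}=1+\mu_j^\top H_j^{-1}\mu_j\ge1+\frac{M_{jj}^2}{(H_j)_{jj}}\ge\frac65 .
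$$
Let $M_S$ consist of the rows of $M$ that correspond to $S\subset J$. Expanding in principal minors,
$$
\sum_S\det(M_SM_S^\top)=\det(\mathrm{Id}+MM^\top)\ge\Big(\frac65\Big)^m=1.1^m\sum_S11^{-|S|}.
$$
Thus some $S$, necessarily of size $k\ge1$, satisfies
\begin{equation}\label{det}
D:=\det(M_SM_S^\top)\ge1.1^m\,11^{-k}.
\end{equation}

Let $L$ be the linear part of the map $(a_i)_{i\in S}$, and let $Y=\sum_{j\in J}\xi_j(x^{j+1}-x^j)$. Jensen's inequality gives $\Ex\|Y\|_Q\le R(x^1,\ldots,x^{N+1})\le14\beta$. So $Y\in28\beta(Q-Q)$ with probability at least $1/2$. The density of $LY=M_S\xi$ at any point is $2^{-m}D^{-1/2}$ times the volume of a section of $[-1,1]^m$ of codimension $k$. By Lemma \ref{vol} this density is at most $D^{-1/2}$, and
$$
\frac12\le D^{-1/2}(28\beta)^k\vol(LQ-LQ)\le D^{-1/2}(112\beta)^k\vol(LQ).
$$
Together with \eqref{det}, this gives $\vol(LQ)\ge1.1^{m/2}(750\beta)^{-k}$. In particular, $k\le n$.

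By \eqref{budget}, $\frac\eps{56N}(a_i)_{i\in S}$ is a simplex map of order $k$. Using $m\ge N/16$ and $k!\ge t^ke^{-t}$ with $t=N/1000$, we obtain
$$
k!\,v_k\ge1.1^{N/32}e^{-N/1000}\Big(\frac\eps{4.2\cdot10^7\beta}\Big)^k\ge e^{N/600}\Big(\frac\eps{5\cdot10^7\beta}\Big)^k.
$$
This contradicts the choice of $N$.
\end{proof}

The rule in Theorem \ref{thmU} comes from an existence argument. A barrier provides an explicit rule.

\begin{theorem}\label{thmB}
Let $\Phi$ be a $\nu$-self-concordant barrier for $Q$ with minimizer $c$. Run Algorithm \ref{alg} with the rule of Lemma \ref{rules}\emph{(a)} for $\psi(x)=\Phi(\frac{x+c}2)/\nu$. Then
$$
f(\widehat x)-f(x^*)\le10^5\sqrt{\nu/N}\,\Var f .
$$
\end{theorem}

\begin{proof}
By Lemma \ref{barrier}, $\Var\psi\le1$. Put $\eps=10^5\sqrt{\nu/N}$ and suppose that the estimate fails. Then $\eps\le1$, and Lemma \ref{key} applies. Let $y^j=(x^j+c)/2$ and $h^j=y^{j+1}-y^j$. By \eqref{budget}, $\sum_{j\in J}2a_j(y^j)\le84N/\eps$. Hence at least $N/32$ indices $j\in J$ have $2a_j(y^j)\le2688/\eps$.

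For such $j$, the point $y^j-h^j/\|h^j\|_{y^j}$ lies in $Q$, so \eqref{incr} gives $a_j(y^j)-1/(2\|h^j\|_{y^j})\ge0$. Thus $\|h^j\|_{y^j}\ge\eps/2688$. The function $t-\ln(1+t)$ increases for $t\ge0$ and is at least $t^2/4$ on $[0,1]$. Therefore
$$
7\ge\rho=\frac1\nu\sum_{j=1}^NV_\Phi(y^{j+1},y^j)\ge\frac{N\eps^2}{128\cdot2688^2\,\nu}=\frac{10^{10}}{128\cdot2688^2}>10,
$$
a contradiction.
\end{proof}

\begin{corollary}\label{upper}
For $0<\eps\le1$,
$$
\cN(Q,\eps)\le601\,\Lambda\Big(Q,\frac\eps{10^8\beta(Q)}\Big).
$$
If $Q$ has a $\nu$-self-concordant barrier, then also $\cN(Q,\eps)=O(\nu/\eps^2)$.
\end{corollary}

\begin{proof}
Shrink $Q$ by the factor $1-\eps/2$ towards an interior point. The new body has the same $\Lambda$, $\beta$ and $\nu$, and $f$ has subgradients at all its points. The minimum of $f$ rises by at most $(\eps/2)\Var f$, and the variation does not increase. Apply Theorems \ref{thmU} and \ref{thmB} with accuracy $\eps/2$. The displayed value of $\Lambda$ is at least one, which absorbs the rounding of $N$.
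\end{proof}

\section{Lower bound for general convex problem}

\subsection{Hard functions from simplex maps}

Let $t_k$ be the supremum of all $t\ge0$ such that the image of $Q$ under some simplex map of order $k$ contains an axis-parallel cube of side $t/k$. Clearly $t_k\le1$. Deleting a coordinate shows that $t_k/k$ is non-increasing.

The usual hard functions penalize deviations of each coordinate in both directions. Here that could increase the variation $k$ times, since a coordinate of typical size $1/k$ may reach $1$ on $Q$. We therefore bound the coordinates individually from below, and only on average from above.

\begin{lemma}\label{hard}
For $k\ge1$ and $0<\eps<1/2$, we have $t_k\le3024\,\eps\exp\big(448\,\cN(Q,\eps)/k\big)$.
\end{lemma}

\begin{proof}
Let $N=\cN(Q,\eps)$. For a non-constant linear function $\ell$, the errors of one point for $\ell$ and $-\ell$ add up to $\Var\ell$. Hence $N\ge1$.

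\emph{Coordinates.} Let the image of a simplex map $A$ of order $k$ contain an axis-parallel cube with side $t/k>0$ and center $o/k$. Put $y=kA$. If $k\ge4$, let $m=\lfloor k/4\rfloor$. Since $\sum_io_i\le k$, we may assume that $o_1,\ldots,o_{2m}\le2$. Define
$$
p_i=(y_i-o_i)/t,\qquad q_i=(o_{m+i}-y_{m+i})/t,\qquad1\le i\le m.
$$
If $k\le3$, let $m=1$ and $p_1=q_1=(y_1-o_1)/t$. In both cases $m\ge k/7$, and on $Q$
\begin{equation}\label{pq}
p_i\ge-\frac3t,\qquad q_i\le\frac3t,\qquad\frac1m\sum_i(p_i-q_i)\le\frac7t.
\end{equation}
For every $\zeta\in[-\frac12,\frac12]^m$, some $z\in Q$ has $p_i(z)=q_i(z)=\zeta_i$ for all $i$.

\emph{The function.} Let $L=\lceil56(N+1)/k\rceil$. Draw independent uniform signs $b_{il}$ for $i\le m$ and for levels $l\le L$. Put $c_{il}=\sum_{s=1}^lb_{is}3^{-s}$ and
$$
d_{il}^+=c_{i,l-1}-p_i,\qquad d_{il}^-=q_i-c_{i,l-1},\qquad d_{il}=\max\{d_{il}^+,d_{il}^-\}.
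$$
Let $f$ be the maximum of all the functions
\begin{gather*}
G=\max\Big\{\max_i(q_i-p_i),\ \frac1m\sum_i(p_i-q_i)\Big\},\\
\Gamma_l=18^{-l}\big(\max_id_{il}-2\cdot3^{-l}\big),\qquad
h_{il}=18^{-l}\big(d_{il}^{\,b_{il}}+\tfrac12\,3^{-l}\big).
\end{gather*}
Fix an order of the affine pieces in which the $h_{il}$ of each level are listed by increasing $i$. The oracle returns the gradient of the first maximal piece.

We have $G\ge0$ everywhere, and $\frac123^{-l}\le b_{il}(c_{iL}-c_{i,l-1})\le\frac323^{-l}$. So $f(z)=0$ at a point $z$ that corresponds to $\zeta_i=c_{iL}$. Together with \eqref{pq}, this gives $\min_Qf=0$ and $\Var f\le7/t$. For $s>l$ we have $d_{is}\le d_{il}+\frac323^{-l}$, whence
\begin{equation}\label{dom}
\max\{h_{is},\Gamma_s\}\le18^{l-s}\big(\Gamma_l+4\cdot54^{-l}\big).
\end{equation}

\emph{Disclosure of the signs.} We keep a current level $l$, initially $1$. All signs of earlier levels are disclosed, and all signs of later levels are hidden. Given a query $x$, inspect the hidden signs of level $l$ in decreasing order of $d_{il}(x)$, breaking ties by increasing $i$. Call an inspection a \emph{hit} if $d_{il}^{\,b_{il}}(x)=d_{il}(x)$. The inspections for this query end at the first hit. As soon as $\lceil m/2\rceil$ signs of a level have been inspected, counting all queries, disclose the rest of that level and pass to the next one. If the query has had no hit yet, continue there. After level $L$ the whole function is known.

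Suppose that a hit occurs at $(i,l)$. Just before it, more than $m/2$ signs of level $l$ were hidden. At $x$ we have $\sum_j(p_j-q_j)_+\le2mG$, so one of these hidden indices $j$ has $p_j-q_j\le4G$. Then $d_{il}\ge d_{jl}\ge(q_j-p_j)/2\ge-2G$. Thus either $G>3^{-l}/8$ or $h_{il}\ge54^{-l}/4$. In both cases
\begin{equation}\label{hit}
f(x)\ge\lambda:=\max\{G(x),\Gamma_l(x),h_{il}(x)\}\ge54^{-l}/4 .
\end{equation}
By \eqref{dom}, all pieces of later levels are at most $17\lambda/18$ at $x$. A hidden piece of level $l$ is at most $h_{il}(x)$, and in case of equality it comes after $h_{il}$ in the fixed order. So the answer of the oracle is determined by the disclosed signs.

\emph{Counting.} Fix the internal randomness of the method, and treat its output as query $N+1$. By induction, the choice of each inspected sign depends only on signs disclosed earlier. Each inspection is therefore a hit with conditional probability at least $1/2$. The expected total number of inspections is thus at most $2(N+1)\le Lm/4$.

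With probability at least $1/2$ there are fewer than $Lm/2$ inspections. In that event the last query ends in a hit, and $f(\widehat x)\ge54^{-L}/4$ by \eqref{hit}. Hence $54^{-L}/8\le7\eps/t$. Since $L\le1+112N/k$ and $\ln54<4$, the lemma follows.
\end{proof}

\begin{lemma}\label{cubes}
For every $k\ge1$, we have $k!\,v_k\le8^k\prod_{i=1}^kt_{\lceil i/2\rceil}$.
\end{lemma}

\begin{proof}
Let $K\subset\R^k$ be compact and convex, and let $s>0$. Put $E_iK=\{y:y+[0,s]e_i\subset K\}$, and let $K^{(i)}$ be the projection of $K$ that deletes coordinate $i$. Every fibre in direction $e_i$ is an interval, so
$$
\vol K\le\vol E_iK+s\vol K^{(i)}.
$$
Here a non-empty set of dimension zero has volume one. Applying this to the coordinates $1,\ldots,k$ in turn gives
$$
\vol K\le\sum_{S\subset\{1,\ldots,k\}}s^{k-|S|}\vol K_S ,
$$
with sets $K_S\subset\R^S$ such that $K_S+[0,s]^S$ lies in the projection of $K$ onto $\R^S$.

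Take $K=AQ$ for a simplex map $A$. Coordinate projections of $A$ are simplex maps, so $\vol K_S\le v_{|S|}$. Put $\sigma_j=t_j/j$. If $s>\sigma_{\lfloor k/2\rfloor+1}$, then $K_S$ is empty for $|S|>k/2$. Therefore
$$
v_k\le2^k\max_{j\le k/2}\sigma_{\lfloor k/2\rfloor+1}^{\,k-j}\,v_j .
$$
As $\sigma_j$ is non-increasing and $2^k4^j\le4^k$ for $j\le k/2$, induction gives $v_k\le4^k\prod_{i\le k}\sigma_{\lceil i/2\rceil}$. It remains to use $\sigma_{\lceil i/2\rceil}\le2t_{\lceil i/2\rceil}/i$.
\end{proof}

\begin{theorem}\label{thmL}
For every convex body $Q$ and $0<\eps\le1/e$,
\begin{align}
\Lambda(Q,10^5\eps)&\le896\,\big(1+\ln\ln(1/\eps)\big)\,\cN(Q,\eps),\label{L1}\\
\Lambda(Q,10^5\eps)&\le896\int_\eps^{1/2}\cN(Q,\eta)\,\frac{d\eta}\eta.\label{L2}
\end{align}
\end{theorem}

\begin{proof}
Lemma \ref{cubes} gives $\Lambda(Q,10^5\eps)\le2\Sigma$, where
$$
\Sigma=\sum_{j\ge1}\ln_+\frac{t_j}{10^4\eps}=\int_\eps^{1/2}\#\{j:t_j>10^4\eta\}\,\frac{d\eta}\eta .
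$$
Since $10^4>3024e$, Lemma \ref{hard} shows that $t_j>10^4\eta$ implies $j<448\,\cN(Q,\eta)$. This proves \eqref{L2}.

Put $X=448\,\cN(Q,\eps)$ and $\ell=\ln(1/\eps)\ge1$. The $j$-th term of $\Sigma$ vanishes for $j\ge X$. By Lemma \ref{hard} and $t_j\le1$, it is at most $\min\{X/j,\ell\}$. Hence $\Sigma\le\int_0^X\min\{X/s,\ell\}\,ds=X(1+\ln\ell)$, which proves \eqref{L1}.
\end{proof}

Theorem \ref{thmL} and Corollary \ref{upper} together give \eqref{main}.

\begin{remark}
Suppose that $K\eps^{-p}$ calls suffice on $Q$ for every $\eps<1/2$, by any methods whatever. Then \eqref{L2} gives $\Lambda(Q,\eps)\le C_pK\eps^{-p}$, and Algorithm \ref{alg} needs at most $C_p'K(\beta(Q)/\eps)^p$ calls. So it reproduces every achievable polynomial rate, losing only a factor of order $\beta(Q)$ in accuracy.
\end{remark}

\subsection{Necessity of a factor depending on the set}

\begin{proposition}\label{james}
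There is a constant $C$ such that, for every $N$, some convex body $Q$ satisfies $\cN(Q,1/50)>N$ and $\Lambda(Q,\eps)\le C\eps^{-2}$ for all $\eps>0$.
\end{proposition}

\begin{proof}
There is a non-reflexive Banach space $Y$ of type 2 \cite{J78}. Type 2 gives $\Ex\|\sum_{i\le k}\chi_iu_i\|\le C_1\sqrt k$ for $\|u_i\|\le1$ and independent standard Gaussians $\chi_i$. By James's criterion for non-reflexivity \cite{J64}, there are $g_i\in Y$ and $z_j\in Y^*$ of norm at most one such that $\langle g_i,z_j\rangle$ equals $1/2$ for $j\le i$ and $0$ for $j>i$. Let $T=(N+1)m$ with $m$ large. Let $Q$ be the unit ball of the dual of $\operatorname{span}\{g_i:i\le2^T\}$.

A simplex map has coordinates $\pi_i(1+\langle u_i,x\rangle)$, with $\|u_i\|\le1$, $\pi_i\ge0$ and $\sum_i\pi_i\le1$. Urysohn's inequality states that $(\vol K)^{1/k}\le C_2k^{-1}\Ex\max_{y\in K}\langle\chi,y\rangle$ for compact convex $K\subset\R^k$. Apply it to the image of $Q$ under $(u_i)_{i\le k}$, and use $\prod_i\pi_i\le k^{-k}$. This gives $k!\,v_k\le(C_1C_2/\sqrt k)^k$, and hence the bound on $\Lambda$.

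Draw $j$ uniformly from $\{1,\ldots,2^T\}$ and locate it by bisection. Let the $t$-th question be whether $j\le i_t$, with $b_t=1$ if so and $b_t=-1$ otherwise. The signs $b_t$ are independent and uniform, and $i_t$ depends only on the earlier signs. Split the times into $N+1$ consecutive blocks of length $m$. Let $\ell_s(x)$ be the mean of $b_t(\frac14-\langle g_{i_t},x\rangle)$ over block $s$. Put
$$
\delta=\frac1{8(N+2)},\qquad f_r=\max_{s\le r}(\ell_s-s\delta),\qquad f=f_{N+1}.
$$
Then $f(z_j)\le-1/4$ and $\Var f\le5/2$. The oracle uses the first maximal piece.

Run a method while answering its $r$-th query $y^r$ according to $f_r$, and let $y^{N+1}$ be its output. The point $y^r$ does not depend on the signs in blocks $s\ge r$. For such $s$, the value $\ell_s(y^r)$ is a mean of $m$ martingale differences bounded by $5/4$. For large $m$, Chebyshev's inequality shows that all these values lie in $(-\delta/2,\delta/2)$ with probability at least $1/2$. In that event the answers agree with those for $f$, and $f(y^{N+1})\ge-1/8$. The expected error on $f$ is therefore at least $1/16>\frac1{50}\cdot\frac52$.
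\end{proof}

\section{Complexity for particular feasible sets}

The first consequence identifies sets on which no method improves on the order of the cutting-plane bound, already at a small fixed accuracy.

\begin{corollary}\label{fill}
Suppose that $Q$ lies in a simplex of volume at most $s^{-n}\vol Q$. Then, for $0<\eps<1/2$,
$$
\cN(Q,\eps)\ge\frac n{1792}\ln\frac{s^2}{2\cdot10^5\,\eps}.
$$
\end{corollary}

\begin{proof}
The assumption gives $n!\,v_n\ge s^n$. In Lemma \ref{cubes} with $k=n$, all factors $t_j$ are at most one, and at least $n/2$ of them have $j\ge n/4$. So $t_j\ge(s/8)^2$ for some $j\ge n/4$. Apply Lemma \ref{hard}.
\end{proof}

\begin{example}
Let $Q\subset\R^n_+$ contain the box $[0,x]$ for each $x\in Q$. If $c$ maximizes $\prod_ix_i$ on $Q$, then $\sum_ix_i/c_i\le n$ on $Q$. The image of the simplex map $(x_i/(nc_i))_i$ contains $[0,1/n]^n$, so we may take $s=1/e$. Thus $\cN(Q,\eps)=\Theta(n\ln(1/\eps))$ for all $\eps$ below an absolute constant. This covers the simplex, packing polytopes and the non-negative parts of $\ell_p$-balls. In particular, the logarithmic dependence on $n$ of entropic mirror descent cannot be kept by any method once the Lipschitz assumption is dropped.
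\end{example}

\begin{example}
Let $Q=\{x:y_i(x)\ge0,\ i\le m\}$ be a polytope, with the affine functions $y_i$ equal to one at the analytic center. Then $\sum_iy_i=m$. The set $y(Q)$ contains a central $n$-dimensional section of $[0,2]^m$, so its volume is at least $2^n$ by Lemma \ref{vol}. By the Cauchy--Binet formula, its projection onto some $n$ coordinates has volume at least $2^n\binom mn^{-1/2}$. Dividing these coordinates by $m$ gives a simplex map, and we may take $s=2(n/(em))^{3/2}$. Hence every polytope with at most $Kn$ facets has complexity $\Theta(n\ln(1/\eps))$ for all $\eps$ below a constant that depends only on $K$.
\end{example}

For density matrices the answer lies strictly between those for the ball and for the simplex. At fixed accuracy it is the square root of the dimension.

\begin{corollary}
Let $Q$ be the set of real positive semidefinite $d\times d$ matrices of trace one. There is an absolute constant $\eps_0>0$ such that
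$$
\cN(Q,\eps)=\Theta(d/\eps^2)\qquad\text{for }d^{-1/2}\le\eps\le\eps_0 .
$$
\end{corollary}

\begin{proof}
The barrier $-\ln\det X$ has $\nu=d$, so Corollary \ref{upper} gives the upper bound.

For $2\le r\le d$, take $b=\lfloor d/r\rfloor$ disjoint diagonal blocks of order $r$. There are $k=br(r-1)/2\ge dr/8$ pairs $i<j$ that lie in a common block. For these pairs put $A_{ij}(X)=(X_{ii}+X_{jj}+2X_{ij})/(2r)$. On $Q$ we have $0\le A_{ij}\le(X_{ii}+X_{jj})/r$, so $A$ is a simplex map of order $k$.

Let $Y$ be symmetric, with independent entries uniform on $[-\kappa/\sqrt r,\kappa/\sqrt r]$ at these pairs and zeros elsewhere. For a small absolute $\kappa\in(0,1]$, each block has operator norm at most one with probability at least $1/2$ \cite[Section 4.4]{HDP}. The matrices $Y$ with $\|Y\|\le1$ thus fill a volume of at least $2^{-b}(2\kappa/\sqrt r)^k\ge(\kappa/\sqrt r)^k$. For them $X=(\mathrm{Id}+Y)/d$ lies in $Q$, and $A_{ij}(X)=(1+Y_{ij})/(rd)$. Hence
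$$
k!\,v_k\ge\Big(\frac{k\kappa}{e\,r^{3/2}d}\Big)^k\ge\Big(\frac\kappa{8e\sqrt r}\Big)^k .
$$
Choose $r=\lfloor(\kappa/(8e^210^5\eps))^2\rfloor$, which lies in $[2,d]$ if $\eps_0$ is small. Then $\Lambda(Q,10^5\eps)\ge k\ge c_1d/\eps^2$ with an absolute $c_1>0$.

For $\eta\ge\eps$, monotonicity and the upper bound give $\cN(Q,\eta)\le C_1\sqrt{d\,\cN(Q,\eps)}/\eta$. Now \eqref{L2} yields $c_1d/\eps^2\le896\,C_1\sqrt{d\,\cN(Q,\eps)}/\eps$, which is the lower bound.
\end{proof}

\section*{Conclusion}

We have bounded the oracle complexity of convex minimization without a Lipschitz assumption, from both sides, by the volumes that affine images of the feasible set occupy in simplices. The upper bound is attained by a mirror descent method that never measures the norm of a subgradient. Three gaps remain in \eqref{main}. The lower bound loses a factor $\ln\ln(1/\eps)$. The two sides can be far apart when $\beta(Q)$ is large, and Proposition \ref{james} shows that $\Lambda$ alone cannot describe all such sets. Finally, the prox-rule behind Theorem \ref{thmU} is not explicit, unlike the barrier rule of Theorem \ref{thmB}.

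\end{document}
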